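# Adversarial Bandits with Corruptions: The Exact Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed adversarial bandits in which an attacker sees the chosen arm and then corrupts its reward. For a known budget $\Phi$, Yang et al. (2020) proved a regret bound of $O(\sqrt{KT\log K}+K\Phi\log T)$. We determine the trade-off among the regrets at all budgets, including its leading constant. Suppose that the learner does not know the budget and must have regret at most $r(\phi)$ against every budget $\phi\le\Phi$. Define

$$J(r)=\int_0^T\sup_{0\le\phi\le\Phi}\frac{\phi}{z+r(\phi)}\,dz .$$

First, we show that every such learner has regret at least $(K-1)(J(r)-16\Phi)$ when there is no attack. Second, we give an algorithm, `CurveRb`, with regret at most $(K-1)J(r)+O(\sqrt{KT})$ when there is no attack. An attack of budget $\phi\le\Phi$ adds at most $r(\phi)+\phi$ to this bound. As a special case, the minimax regret for a known budget is $(1+o(1))(K-1)\Phi\log\frac{T}{K\Phi}$ whenever $\sqrt{T/K}\le\Phi=o(T/K)$.

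## 1 Introduction

Adversarial multi-armed bandits (MABs) [2] model repeated decisions without statistical assumptions on the rewards. The classical guarantees do assume that the learner sees the true reward of its action. This fails when a third party reacts to the action, as in click fraud or a denial-of-service attack on a chosen route.

Yang, Hajiesmaili, Talebi, Lui and Wong [1] modeled such attacks and proposed the `ExpRb` algorithm for a known budget. Later work extended the guarantee to linear bandits [4, 5], matching the $\Omega(K\Phi)$ lower bound of [6] up to logarithmic factors. For an unknown budget, a learner with uncorrupted regret $R$ can be forced into linear regret by a budget of order $R/K$ [7]. These results do not tell us which guarantees can hold at different budgets at the same time, or what exactly a guarantee costs. We answer both questions. Table 1 compares the bounds, and §A reviews the literature.

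Table 1: Prior bounds, specialized to $K$ arms, and this work. Here $c=(K-1)\Phi$ and $L=\log(1+T/c)$.

| Reference | Upper bound | Lower bound |
|---|---|---|
| Yang et al. [1] | $O(\sqrt{KT\log K}+K\Phi\log T)$ | |
| Bogunovic et al. [6] | | $\Omega(\min\{K\Phi,T\})$ |
| Liu et al. [4] | $\widetilde O(\sqrt{K^3T}+K\Phi)$ | |
| Di and Gu [5] | $\widetilde O(\sqrt{KT})+O(K\Phi\log(KT))$ | |
| **This work**, oblivious adversary | $cL+K\Phi+O(\sqrt{KT})$ | $c(L-\log(1+L)-16)$ |
| **This work**, adaptive adversary, $\Phi\ge1$ | $cL+K\Phi+O(\sqrt{KT})$ | $c(L-16)$ |
| **This work**, unknown budget: uncorrupted regret under target $r$ (Corollary 5) | $(K-1)J(r)+O(K\Phi+\sqrt{KT})$ | $(K-1)(J(r)-16\Phi)$ |

### 1.1 The Corruption Model

We use the model of [1]. An *adversary* assigns rewards in $[0,1]$ to all arms, and the learner draws an arm. An *attacker* then sees this arm and may replace its reward by any value in $[0,1]$, paying the size of the change from a fixed budget. The learner receives only the resulting value. Such corruptions are called *targeted*.

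### 1.2 Summary of Contributions

#### 1.2.1 Vulnerability and Regret Lower Bound

Theorem 2 bounds from below the uncorrupted regret of any algorithm in terms of its regrets at all budgets up to $\Phi$. It holds for randomized algorithms and oblivious adversaries, and it loses no constant factor in the leading term. Theorem 3 sharpens the known-budget case for adaptive adversaries.

#### 1.2.2 Robust Algorithm Design and Regret Analysis

`CurveRb` adds a bonus to the feedback of a standard bandit algorithm. Theorem 4, our main upper bound, shows that the cost of this bonus matches Theorem 2. We deduce a description of the attainable regret curves (Corollary 5) and the leading constant of the minimax regret (Corollary 6). We also obtain an integral test for the robustness that is compatible with $O(\sqrt{KT})$ uncorrupted regret (Corollary 7).

## 2 Preliminaries and Problem Statement

### 2.1 The Classical Adversarial MAB Problem

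There are $K\ge2$ arms and $T\ge1$ rounds. In round $t$, arm $i$ has reward $x_i(t)\in[0,1]$, and the learner draws $I_t$. An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may choose $x(t)$ as a function of $I_1,\dots,I_{t-1}$ and its own random bits. Logarithms are natural, and $u_+=\max\{u,0\}$.

We use one published result.

**Fact** ([3, Theorem 1], with losses $1-x_i(t)$). *`Tsallis-INF`, with importance-weighted estimators and learning rate $2/\sqrt t$, draws $I_t$ from a strictly positive distribution $p(t)$ determined by its past actions and feedback. Against every adaptive adversary,*

$$\max_i\mathbb E\sum_{t=1}^T\big(x_i(t)-x_{I_t}(t)\big)\le G:=4\sqrt{KT}+1 .$$

### 2.2 Adversarial Bandits with Corruptions

After seeing $I_t$, the attacker reveals $\tilde x_{I_t}(t)=x_{I_t}(t)-a(t)\in[0,1]$. It is a *$\phi$-attacker* if $\sum_t|a(t)|\le\phi$ on every sample path. As in [1], regret is measured against the corrupted rewards:

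$$\mathrm{REGRET}(T,\mathcal A)=\max_i\mathbb E\sum_{t=1}^T\big(x_i(t)-\tilde x_{I_t}(t)\big).$$

Let $R_{\mathcal A}(\phi)$ be its supremum over oblivious adversaries and $\phi$-attackers. Let $\bar R_{\mathcal A}(\phi)\ge R_{\mathcal A}(\phi)$ be the same supremum with adaptive adversaries. Both are nondecreasing in $\phi$. Also $R_{\mathcal A}(0)\ge1/2$, since the adversary can place a single unit of reward on the least likely arm of round 1.

**Definition 1.** *A* target *is a nondecreasing function $r:[0,\Phi]\to(0,\infty)$, where $\Phi>0$. An algorithm $\mathcal A$* meets *$r$ if $R_{\mathcal A}(\phi)\le r(\phi)$ for all $\phi\in[0,\Phi]$.*

The algorithm may know $K$, $T$ and $r$, but it is not told the actual budget $\phi$. A constant target gives the known-budget problem. For $z\ge0$, define

$$g_r(z)=\sup_{0\le\phi\le\Phi}\frac{\phi}{z+r(\phi)},\qquad F_r(z)=\int_0^z g_r(u)\,du,\qquad J(r)=F_r(T).$$

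If $r$ is the constant $b$, then $J(r)=\Phi\log(1+T/b)$. The next lemma is proved in §D.

**Lemma 1.** *Let $r$ be a target and $\varepsilon\in(0,1]$.*

*(a) The function $g_r$ is positive, continuous and nonincreasing. The function $zg_r(z)$ is nondecreasing and at most $\Phi$. The function $F_r$ is a concave increasing bijection of $[0,\infty)$.*

*(b) $J(\varepsilon r)\le J(r)+\Phi\log(1/\varepsilon)$.*

*(c) The integral $H(r)=\int_0^\Phi\log(1+T/r(\phi))\,d\phi$ satisfies*
$$J(r)\le H(r)\le(1+\varepsilon)J(r)+\Phi\log(2/\varepsilon).$$

Throughout, $c=(K-1)\Phi$ and $L=\log(1+T/c)$.

## 3 Vulnerability and Regret Lower Bound

Our first theorem gives the price that a robust algorithm pays when nobody attacks it.

**Theorem 2.** *If $\mathcal A$ meets the target $r$, then*
$$R_{\mathcal A}(0)\ge(K-1)\big(J(r)-16\Phi\big).$$

The following heuristic explains the formula. Suppose that an arm appears to trail by $z$ and is sampled with probability $p$. A $\phi$-attacker can hide about $\phi/p$ of its reward. Meeting the target therefore requires $\phi/p\le z+r(\phi)$ for all $\phi$, that is, $p\ge g_r(z)$. While the gap grows by $dz$, this sampling costs $g_r(z)\,dz$, and there are $K-1$ trailing arms.

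The heuristic overlooks a learner that samples in randomly timed bursts. A burst can exhaust the budget, after which the learner collects a reward that an oblivious adversary cannot withdraw. The proof in §B considers hidden rewards of all sizes and starting times. A second-moment inequality then shows that bursts cannot improve the leading constant.

An adaptive adversary can withdraw the reward and can also change the leading arm. This yields a sharper bound for a known budget.

**Theorem 3.** *If $\Phi\ge1$, every algorithm satisfies $\bar R_{\mathcal A}(\Phi)\ge c(L-16)$.*

## 4 The `CurveRb` Algorithm

`CurveRb` lets a base algorithm choose the arms and adds a bonus $\delta(t)$ to its feedback. The bonus is computed from the convex conjugate of the target,

$$r^*(w)=\sup_{0\le\phi\le\Phi}\big(w\phi-r(\phi)\big).$$

For $w,z\ge0$, the definitions give

$$z<r^*(w)\iff w\,g_r(z)>1. \tag{1}$$

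---
**Algorithm 1** The `CurveRb` Algorithm

1. **Initialization:** target $r$, a copy of `Tsallis-INF`, and levels $Z_i=0$ for all $i\in[K]$
2. **for** $t=1$ to $T$ **do**
3. &emsp;Get $p(t)$ from `Tsallis-INF`, draw $I_t\sim p(t)$, and observe $\tilde x_{I_t}(t)$
4. &emsp;Set $w(t)=1/p_{I_t}(t)-1$ and $\zeta=\max\{Z_{I_t},\,r^*(w(t))\}$
5. &emsp;Set $\delta(t)=\min\{1-\tilde x_{I_t}(t),\ F_r(\zeta)-F_r(Z_{I_t})\}$
6. &emsp;Update $Z_{I_t}\leftarrow F_r^{-1}\big(F_r(Z_{I_t})+\delta(t)\big)$
7. &emsp;Report the reward $\tilde x_{I_t}(t)+\delta(t)\in[0,1]$ to `Tsallis-INF`
8. **end for**
---

### 4.1 Robust Feedback and Intuitions

The total bonus paid so far to arm $i$ is $S_i=F_r(Z_i)$. When the arm is drawn with a small probability, its level moves up toward $r^*(w(t))$. If the level stops short, the reported reward is 1, which is at least the true reward. For the constant target $r\equiv c$, Line 5 becomes

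$$\delta(t)=\min\left\{1-\tilde x_{I_t}(t),\ \Big(\Phi\log\frac{1-p_{I_t}(t)}{(K-1)p_{I_t}(t)}-S_{I_t}\Big)_+\right\}.$$

The idea of paying a capped bonus when an arm's probability reaches a new low comes from `ExpRb` [1]. So does the pathwise comparison of weighted bonuses with weighted corruptions. Three changes make the bound sharp:

1. The conjugate $r^*$ lets one bonus sequence cover all budgets up to $\Phi$.
2. Using the odds $1/p-1$ as the weight removes the comparator's own bonus from the regret. This gives the factor $K-1$ in place of $K$.
3. The total bonus is bounded through the concavity of $F_r$, so no forced exploration is needed.

## 5 Regret Analysis

### 5.1 Summary and Highlights of the Results

**Theorem 4.** *For every target $r$, `CurveRb` satisfies $\bar R(0)\le(K-1)J(r)+G$ and*
$$\bar R(\phi)\le(K-1)J(r)+G+r(\phi)+\phi\qquad\text{for all }\phi\in[0,\Phi].$$

Together with Theorem 2, this describes the attainable regret curves.

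**Corollary 5 (Unknown budget).** *Let $r$ be a target and $\varepsilon\in(0,1)$. Put $Q_\varepsilon=(K-1)J(r)+K\Phi\log(e/\varepsilon)+G$.*

*(a) If $r(0)<(K-1)(J(r)-16\Phi)$, no algorithm meets $r$. If $(1-\varepsilon)r(0)\ge Q_\varepsilon$, then `CurveRb` with target $\varepsilon r$ meets $r$.*

*(b) If $r(0)\ge2Q_{1/2}$, the infimum of $R_{\mathcal A}(0)$ over algorithms that meet $r$ is*
$$(K-1)J(r)\pm O(K\Phi+\sqrt{KT}).$$

*(c) For every algorithm $\mathcal A$, `CurveRb` with target $\varepsilon R_{\mathcal A}$ satisfies, for all $\phi\in[0,\Phi]$,*
$$\bar R(\phi)\le(1+\varepsilon)R_{\mathcal A}(\phi)+K\Phi\big(16+\log(1/\varepsilon)\big)+G .$$

By Lemma 1(c), the threshold for $r(0)$ in part (a) is
$$(1+o(1))\,(K-1)\int_0^\Phi\log\Big(1+\frac T{r(\phi)}\Big)d\phi$$
whenever this quantity is of larger order than $K\Phi+\sqrt{KT}$.

For the known-budget problem, let $V=\inf_{\mathcal A}R_{\mathcal A}(\Phi)$ and $\bar V=\inf_{\mathcal A}\bar R_{\mathcal A}(\Phi)$.

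**Corollary 6 (Known budget).** *For all $K\ge2$, $T\ge1$ and $\Phi>0$,*
$$c\big(L-\log(1+L)-16\big)\le V\le\bar V\le cL+K\Phi+4\sqrt{KT}+1 .$$
*If $\Phi\ge1$, then also $\bar V\ge c(L-16)$. In particular, if $\sqrt{T/K}\le\Phi=o(T/K)$, then both $V$ and $\bar V$ equal*
$$(1+o(1))\,(K-1)\,\Phi\log\frac{T}{K\Phi}.$$

For example, if $K$ is fixed and $\Phi=T^\alpha$ with $1/2\le\alpha<1$, the minimax regret is asymptotic to $(1-\alpha)(K-1)T^\alpha\log T$.

The last corollary identifies the robustness that comes at no cost in the order of the uncorrupted regret.

**Corollary 7 (Integral test).** *Let $h:(0,1]\to[0,\infty)$ be nonincreasing. The following are equivalent.*

*(i) $\int_0^1h(u)\,du<\infty$.*

*(ii) There is a constant $C$ such that, for all $T\ge K\ge2$, some algorithm has $R_{\mathcal A}(0)\le C\sqrt{KT}$ and*
$$R_{\mathcal A}\big(u\sqrt{T/K}\big)\le C\sqrt{KT}+Te^{-h(u)}\qquad\text{for all }u\in(0,1].$$

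Thus an excess regret of $T\exp(-u^{-\beta})$ is attainable for $0<\beta<1$, but not for $\beta=1$.

**Remark 5.1.** If the attacker changes only the observations, and regret is measured with the true rewards, the regret changes by at most $\phi$. The asymptotic formula in Corollary 6 is unaffected.

**Remark 5.2.** `CurveRb` does not use $T$. Any base algorithm with the properties listed in §2.1 can replace `Tsallis-INF`, with $G$ replaced by its own regret bound.

### 5.2 Regret Analysis of `CurveRb`

The analysis rests on two lemmas. The first limits overestimation.

**Lemma 8.** *For every arm $i$, $\ \mathbb E\sum_{t:I_t=i}\delta(t)\le J(r)$.*

The second limits underestimation, for all budgets at once.

**Lemma 9.** *Against a $\phi$-attacker with $\phi\le\Phi$, every arm $i$ satisfies, on every sample path,*
$$\sum_{t:I_t=i}w(t)\big(a(t)-\delta(t)\big)\le r(\phi).$$
*If $\phi=0$, the sum is at most $0$.*

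The regret against arm $i$ splits into four terms: the regret of the base algorithm, the sum in Lemma 9, the corruption of arm $i$, and the bonuses of the other $K-1$ arms. The lemmas and Theorem 4 are proved in §C, and the corollaries in §D.

## 6 Concluding Remarks

A single functional, $(K-1)J(r)$, gives the price of robustness to targeted corruptions up to an additive $O(K\Phi+\sqrt{KT})$. Three questions remain open here. For a known budget and an oblivious adversary, our bounds also differ by the lower-order term $c\log(1+L)$. We do not determine the leading constant when $\sqrt{KT}$ is of the same order as the regret. Finally, our bounds concern pseudo-regret, as in [1], and we do not address the high-probability regret treated in [5].

## 7 Broader Impacts

The results let a designer compute the cost of a robustness guarantee before deployment. The attacks in the proofs are worst-case constructions and do not target any particular system.

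## References

[1] L. Yang, M. H. Hajiesmaili, M. S. Talebi, J. C. S. Lui, W. S. Wong. Adversarial bandits with corruptions. NeurIPS, 2020.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[4] H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS, 2024.

[5] Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

[6] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.

[7] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.

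[8] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[9] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

[10] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[11] Y. Ma, Z. Zhou. Adversarial attacks on adversarial bandits. ICLR, 2023.

[12] X. Wang et al. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.

[13] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

# Supplementary Material

## A Related Work

### A.1 MAB Problems with Oblivious Corruptions

In [8, 9], stochastic rewards are corrupted before the arm is drawn. One algorithm can then adapt to every budget with little loss; see also [3]. Theorem 2 does not apply to that model, because its attacker pays only when the hidden arm is drawn.

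### A.2 MAB Problems with Targeted Corruptions

Attacks are constructed in [10] for stochastic bandits and in [11] for adversarial bandits. Defenses and lower bounds for stochastic rewards appear in [6, 7, 12]. Our lower bounds use the attack of erasing a good arm's rewards until the budget runs out, as in [6, 7]. We combine it with a slowly widening gap and with a sliding-window Cauchy–Schwarz argument in the style of van der Corput's inequality.

The closest upper bounds are those of [1, 4, 5], whose main guarantees assume a known budget. The bounds of [4, 5] cover linear bandits, which we do not consider. Like [13], these works offset a bias by a bonus that grows as an action becomes less likely. `CurveRb` follows the same principle.

## B Proofs of Theorems 2 and 3

### B.1 A Counting Lemma

**Lemma 10.** *Let $0\le N_1\le\dots\le N_n\le N$ be bounded random variables, and let $A,\phi>0$. Put $C_s(u)=|\{t\in\{s,\dots,n\}:N_t-N_s\le u\}|$. Suppose that*
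$$\mathbb E\,C_s(u)\le A(1+u/\phi)\qquad\text{for all }s\text{ and all }u\ge0. \tag{2}$$
*Then $\mathbb EN\ge\phi\big(n/A-3\sqrt{n/A}\big)$.*

*Proof.* For $X>0$, let $f=\sum_t\mathbb 1_{[N_t,N_t+X]}$. This function is supported in $[0,N+X]$ and has integral $nX$. By Cauchy–Schwarz,
$$\frac{n^2X^2}{N+X}\le\int f^2=\sum_{s,t}\big(X-|N_t-N_s|\big)_+\le2\sum_s\int_0^XC_s(u)\,du .$$
Take expectations, using Jensen's inequality on the left and (2) on the right:
$$\frac{n^2X^2}{\mathbb EN+X}\le nA\Big(2X+\frac{X^2}{\phi}\Big).$$
Hence
$$\mathbb EN+X\ge\frac{n\phi/A}{1+2\phi/X}\ge\frac{n\phi}{A}\Big(1-\frac{2\phi}X\Big).$$
Choose $X=\phi\sqrt{n/A}$. $\square$

### B.2 The Reward Schedule

For $k\ge1$, let
$$D_k=\frac{T}{81k(k+1)(k+2)},\qquad d_k=D_k-D_{k+1}=\frac{3D_k}{k+3},\qquad e_k=(k+1)^{-3/2}.$$
Let $m\ge0$ be the number of indices $k$ with $D_k\ge1$, so that $D_{m+1}<1$. For $k\le m$, let
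$$n_k=\Big\lfloor\frac{T}{k(k+1)}\Big\rfloor\ge81(k+2)D_k-1\ge81(k+1)D_k,\qquad \Delta_k=\frac{d_k}{n_k}\le1 .$$

We have $\sum_{k\le m} n_k\le T$. Starting at round 1, place consecutive blocks numbered $m,m-1,\dots,1$, in this order, where block $k$ has $n_k$ rounds. In the reward table $y$, one arm $i_k$ pays $\Delta_k$ in every round of block $k$, and all other entries are zero. The entries of $y$ up to the end of block $k$ sum to at most $D_k$.

Fix an algorithm $\mathcal A$ and consider its uncorrupted run on $y$. Let $N^{j,k}$ be the number of pulls of arm $j$ in block $k$. For fixed $j$ and $k$, let $N_t$ count those pulls that occur strictly before round $t$. Define $C_s(u)$ as in Lemma 10, with $s$ and $t$ ranging over the block.

If (2) holds for some $\phi\in(0,\Phi]$ and $A\ge D_k$, then Lemma 10 and $n_kA\ge81(k+1)D_k^2$ give
$$\Delta_k\,\mathbb EN^{j,k}\ge\frac{d_k\phi}{A}-\frac{3\phi d_k}{\sqrt{n_kA}}\ge\frac{d_k\phi}{A}-\Phi e_k . \tag{3}$$
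The next lemma sums these bounds.

**Lemma 11.** *Let $q:(0,\infty)\to(0,\infty)$ be such that $zq(z)$ is nondecreasing and at most $\Phi$. For every $\ell\ge1$,*
$$\sum_{k=1}^{\ell-1}\big(d_kq(D_k)-\Phi e_k\big)\ge\int_{D_\ell}^Tq(z)\,dz-14\Phi .$$

*Proof.* Since $D_k/D_{k+1}=1+3/k$,
$$\int_{D_{k+1}}^{D_k}q\le D_kq(D_k)\log\Big(1+\frac3k\Big)\le d_kq(D_k)+\Phi\Big(\frac3k-\frac3{k+3}\Big).$$
The last terms sum to at most $5.5\Phi$. Also $\sum_ke_k\le2$ and $\int_{D_1}^Tq\le\Phi\log486<6.2\Phi$. The three errors total less than $14\Phi$. $\square$

### B.3 Proof of Theorem 2

Take $i_k=1$ for all $k$. Fix an arm $j\ne1$, a block $k$ with last round $b$, and $\phi\in(0,\Phi]$. We verify (2) with $A=D_k+3r(\phi)$.

Fix a round $s$ of the block and $u\ge0$, and let $\rho=\phi/(\phi+u)\in(0,1]$. Form an oblivious table from $y$ by two changes: arm $j$ pays $\rho$ in rounds $s,\dots,b$, and all rewards after round $b$ are zero. The attacker replaces the reward by zero on the first $\lfloor u\rfloor$ pulls of arm $j$ in $[s,b]$. This costs at most $\rho u\le\phi$.

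Couple this run with the uncorrupted run on $y$ by giving $\mathcal A$ the same random bits. In the uncorrupted run, let $\tau$ be the round of the $(\lfloor u\rfloor+1)$-st pull of $j$ in $[s,b]$, or $\tau=b$ if there is no such pull. Then $C_s(u)=\tau-s+1$. The two runs have the same observations before round $\tau$, and hence the same actions through round $\tau$.

In the attacked run, arm $j$ has total reward $\rho(b-s+1)$. The learner receives at most $D_k$ from arm 1 and at most $\rho(b-\tau+1)$ from arm $j$. Since $\mathcal A$ meets $r$,
$$r(\phi)\ge\rho\,\mathbb E[\tau-s]-D_k\ge\rho\,\mathbb E\,C_s(u)-1-D_k .$$
As $r(\phi)\ge R_{\mathcal A}(0)\ge1/2$, we obtain $\mathbb E\,C_s(u)\le(D_k+3r(\phi))/\rho$. This is (2).

Apply (3) and take the supremum over $\phi$:
$$\Delta_k\,\mathbb EN^{j,k}\ge d_k\,g_{3r}(D_k)-\Phi e_k .$$
The uncorrupted regret on $y$ equals $\sum_{j\ne1}\sum_{k\le m}\Delta_k\mathbb EN^{j,k}$. By Lemma 1(a), Lemma 11 applies with $q=g_{3r}$ and $\ell=m+1$, so
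$$\frac{R_{\mathcal A}(0)}{K-1}\ge J(3r)-\int_0^{D_{m+1}}g_{3r}(z)\,dz-14\Phi .$$
The integral is at most $\Phi/(3r(0))\le2\Phi/3$. By Lemma 1(b), $J(3r)\ge J(r)-\Phi\log3$. Finally, $14+2/3+\log3<16$. $\square$

### B.4 Proof of Theorem 3

We choose the arms $i_k$ one block at a time. Suppose that $y$ has been defined through block $k$. A *disguise* is an adaptive adversary together with a $\Phi$-attacker such that, through the end of block $k$, the learner always observes $y_{I_t}(t)$. Under any disguise, the actions in these rounds have the same law as in the uncorrupted run on $y$.

Let $M_k(i)$ be the supremum, over disguises, of the expected regret against arm $i$ through the end of block $k$. Put $M_{m+1}(i)=0$ and $M_k=\max_iM_k(i)$. Choose $i_k$ to maximize $M_{k+1}(i)$. Any disguise can be continued with zero rewards, so $\bar R_{\mathcal A}(\Phi)\ge M_1$.

A disguise through block $k+1$ can also be continued with the uncorrupted rewards $y$ on block $k$. Taking $i_k$ as the comparator gives
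$$M_k\ge M_{k+1}+\Delta_k\sum_{j\ne i_k}\mathbb EN^{j,k}. \tag{4}$$
In particular, $M_k\ge0$.

Fix $j\ne i_k$, a round $s$ of block $k$, and $u\ge0$. Let $\rho=\Phi/(\Phi+u)$. Consider the adversary that plays $y$, except that arm $j$ pays $\rho$ in those rounds $t\ge s$ of the block with $N_t-N_s\le u$. This condition depends only on earlier actions. Arm $j$ is pulled in at most $u+1$ such rounds. Erasing these rewards costs at most $\rho(u+1)\le\Phi$, because $\Phi\ge1$. This is therefore a disguise, and
$$M_k\ge\rho\,\mathbb E\,C_s(u)-D_k .$$
Thus (2) holds with $\phi=\Phi$ and $A=D_k+M_k$. By (3) and (4),
$$M_k\ge M_{k+1}+(K-1)\Big(\frac{d_k\Phi}{D_k+M_k}-\Phi e_k\Big). \tag{5}$$

Let $\ell$ be the least index in $\{1,\dots,m\}$ with $M_\ell>c\log(1+D_\ell/c)$, or $\ell=m+1$ if there is none. Since $D_{m+1}<1\le c$, in both cases
$$M_\ell\ge c\log(1+D_\ell/c)-c\log2 . \tag{6}$$
For $k<\ell$, the inequality $\log(1+v)\le\sqrt v$ gives $M_k\le\sqrt{cD_k}$.

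Sum (5) over $k<\ell$ and apply Lemma 11 to $q(z)=\Phi/(z+\sqrt{cz})$, which has antiderivative $2\Phi\log(1+\sqrt{z/c})$. This gives
$$M_1\ge M_\ell+2c\log\big(1+\sqrt{T/c}\big)-2c\log\big(1+\sqrt{D_\ell/c}\big)-14c .$$
Now use (6) and $1+v\le(1+\sqrt v)^2\le2(1+v)$. We obtain $M_1\ge c(L-2\log2-14)\ge c(L-16)$. $\square$

## C Regret Analysis of `CurveRb`: Proof of Theorem 4

Draw the random bits of the adversary and the attacker in advance. Let $\mathcal F_{t-1}$ be generated by these bits and $I_1,\dots,I_{t-1}$. For each arm $i$, let $a_i(t)$, $\delta_i(t)$ and $w_i(t)=1/p_i(t)-1$ be the values that $a(t)$, $\delta(t)$ and $w(t)$ would take if $I_t=i$. All three are $\mathcal F_{t-1}$-measurable.

The base algorithm therefore faces an adaptive adversary with rewards
$$x_i'(t)=x_i(t)-a_i(t)+\delta_i(t)\in[0,1].$$
By the Fact in §2.1, $\mathbb E\sum_t\big(x'_i(t)-x'_{I_t}(t)\big)\le G$ for every $i$.

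Fix an arm $i$. In every round,
$$x_i(t)-\tilde x_{I_t}(t)=\big(x'_i(t)-x'_{I_t}(t)\big)+\big(a_i(t)-\delta_i(t)\big)+\delta(t).$$
Since $\mathbb E[\mathbb 1_{\{I_t=i\}}(1+w_i(t))\mid\mathcal F_{t-1}]=1$,
$$\mathbb E\big[a_i(t)-\delta_i(t)\big]=\mathbb E\big[\mathbb 1_{\{I_t=i\}}(1+w(t))(a(t)-\delta(t))\big].$$
When we sum over $t$, the unweighted bonuses of arm $i$ cancel:
$$\mathbb E\sum_t\big(x_i(t)-\tilde x_{I_t}(t)\big)\le G+\mathbb E\sum_{t:I_t=i}w(t)\big(a(t)-\delta(t)\big)+\mathbb E\sum_{t:I_t=i}a(t)+\sum_{j\ne i}\mathbb E\sum_{t:I_t=j}\delta(t).$$
The second term is at most $r(\phi)$ by Lemma 9, and the third is at most $\phi$. Both are at most $0$ when $\phi=0$. The last term is at most $(K-1)J(r)$ by Lemma 8. $\square$

### C.1 Proof of Lemma 8

Fix an arm $i$, and let $Z$ be its final level. For a round with $I_t=i$, let $z_t\le z'_t$ be its level before and after the update. Then
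$$\delta(t)=\int_{z_t}^{z'_t}g_r(z)\,dz,\qquad\sum_{t:I_t=i}(z'_t-z_t)=Z,\qquad\sum_{t:I_t=i}\delta(t)=F_r(Z).$$
If $z'_t>z_t$, then Lines 4–6 give $z'_t\le r^*(w(t))$. By (1), $w(t)g_r(z)>1$ on $[z_t,z'_t)$. So in all cases
$$z'_t-z_t\le w(t)\delta(t). \tag{7}$$
Since $\delta_i(t)\le1$, it follows that
$$\mathbb EZ\le\mathbb E\sum_{t:I_t=i}w(t)\delta(t)=\mathbb E\sum_t\big(1-p_i(t)\big)\delta_i(t)\le T .$$
As $F_r$ is concave and increasing, $\mathbb EF_r(Z)\le F_r(T)=J(r)$. $\square$

### C.2 Proof of Lemma 9

Keep the notation of §C.1, and let $v=1/g_r(Z)$. Since $g_r$ is nonincreasing, $z'_t-z_t\le v\delta(t)$. With $\bar w(t)=\min\{w(t),v\}$, inequality (7) then gives
$$z'_t-z_t\le\bar w(t)\delta(t).$$

Consider a round with $I_t=i$ and $w(t)>v$. By (1), $r^*(w(t))>Z\ge z'_t$, so the level did not reach $\zeta$. The minimum in Line 5 was therefore attained by its first argument, and
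$$\delta(t)=1-\tilde x_i(t)\ge x_i(t)-\tilde x_i(t)=a(t).$$
So in every round with $I_t=i$, either $w(t)=\bar w(t)$ or $a(t)-\delta(t)\le0$. In both cases,
$$w(t)\big(a(t)-\delta(t)\big)\le\bar w(t)\big(a(t)-\delta(t)\big)\le v|a(t)|-(z'_t-z_t).$$
The sum over these rounds is at most $v\phi-Z$, which is at most $0$ if $\phi=0$. In general it is at most $r(\phi)$, because $g_r(Z)\ge\phi/(Z+r(\phi))$. $\square$

## D Proofs of Lemma 1 and the Corollaries

**Proof of Lemma 1.** (a) Each function $z\mapsto\phi/(z+r(\phi))$ is nonincreasing and Lipschitz with constant $\Phi/r(0)^2$. Its product with $z$ is nondecreasing and at most $\Phi$. These properties pass to the supremum. Since $g_r(z)\ge\Phi/(z+r(\Phi))$, the concave function $F_r$ is strictly increasing and unbounded.

(b) We have $g_{\varepsilon r}(z)=g_r(z/\varepsilon)/\varepsilon$. Hence $J(\varepsilon r)=F_r(T/\varepsilon)\le J(r)+\int_T^{T/\varepsilon}(\Phi/z)\,dz$.

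(c) Since $r$ is nondecreasing, $g_r(z)\le\int_0^\Phi d\psi/(z+r(\psi))$. Integrating over $z\in[0,T]$ gives $J(r)\le H(r)$.

For the other bound, let $z>0$. The set $\{\phi:r(\phi)\le\varepsilon z\}$ is a possibly empty initial interval of $[0,\Phi]$, so its length is at most $(1+\varepsilon)zg_r(z)$. Divide by $z$ and integrate over $(0,T]$:
$$(1+\varepsilon)J(r)\ge\int_0^\Phi\Big(\log\frac{\varepsilon T}{r(\phi)}\Big)_+d\phi\ge H(r)-\Phi\log\frac2\varepsilon .$$
The last step uses $1+v\le(2/\varepsilon)\max\{1,\varepsilon v\}$. $\square$

**Proof of Corollary 5.** By Theorem 4 and Lemma 1(b), `CurveRb` with target $\varepsilon r$ has $\bar R(0)\le Q_\varepsilon$ and
$$\bar R(\phi)\le(K-1)\big(J(r)+\Phi\log(1/\varepsilon)\big)+G+\Phi+\varepsilon r(\phi)\le Q_\varepsilon+\varepsilon r(\phi). \tag{8}$$
If $Q_\varepsilon\le(1-\varepsilon)r(0)$, the right-hand side is at most $r(\phi)$. Together with Theorem 2, this proves (a), and taking $\varepsilon=1/2$ proves (b).

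For (c), the restriction of $R_{\mathcal A}$ to $[0,\Phi]$ is a target that $\mathcal A$ meets. Theorem 2 gives $(K-1)J(R_{\mathcal A})\le R_{\mathcal A}(\phi)+16(K-1)\Phi$. Substitute this into the first inequality of (8). $\square$

**Proof of Corollary 6.** The target $r\equiv c$ has $(K-1)J(r)=cL$. Theorem 4 gives $\bar V\le cL+G+c+\Phi$, which is the upper bound.

For the lower bound on $V$, we may assume that $R_{\mathcal A}(\Phi)\le c(1+L)$. Then $\mathcal A$ meets the constant target $r\equiv c(1+L)$, for which
$$J(r)=\Phi\log\Big(1+\frac{T}{c(1+L)}\Big)\ge\Phi\big(L-\log(1+L)\big).$$
Apply Theorem 2 and use $R_{\mathcal A}(\Phi)\ge R_{\mathcal A}(0)$. The lower bound on $\bar V$ is Theorem 3.

In the stated regime, $L\to\infty$, $L=\log(T/(K\Phi))+O(1)$ and $K\Phi+G=O(c)$. The asymptotic formula follows. $\square$

**Proof of Corollary 7.** Let $\Phi=\sqrt{T/K}$, so that $K\Phi=\sqrt{KT}$. For $b>0$, define the target $r_b$ by $r_b(0)=b\sqrt{KT}$ and $r_b(u\Phi)=b\sqrt{KT}+Te^{-h(u)}$ for $u\in(0,1]$. By monotone convergence, as $T/K\to\infty$,
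$$\frac{H(r_b)}{\Phi}=\int_0^1\log\Big(1+\frac1{b\sqrt{K/T}+e^{-h(u)}}\Big)du\ \uparrow\ B:=\int_0^1\log\big(1+e^{h(u)}\big)\,du .$$
The limit $B$ is finite exactly when (i) holds.

If $B<\infty$, Lemma 1(c) gives $(K-1)J(r_1)\le B\sqrt{KT}$. Theorem 4 with target $r_1$ then gives (ii).

Conversely, suppose that (ii) holds. Theorem 2 gives $J(r_C)\le(16+2C)\Phi$ for all $T\ge K$. Lemma 1(c) with $\varepsilon=1$ then gives $B\le2(16+2C)+\log2<\infty$. $\square$
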